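# Dimension-Free Approximation in ℓ_p-norm Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An ℓ_p-norm convolution replaces the inner product of a window and a kernel by their ℓ_p distance. Universal approximation holds for every p, so it cannot say which norm to use. We prove a dichotomy that does. One layer of ℓ_p neurons approximates every normalized neuron built from a coordinatewise similarity measure, with a width independent of the dimension d, **if and only if p is finite and not an even integer**. For p = 1 the result holds for arbitrary input distributions on the cube, and the optimal width at accuracy ε is exp(Θ(ε⁻²)). In contrast, inner product Nets, ℓ_∞-norm Nets and ℓ_p-norm Nets with even p need width d^{Θ(ε^{-4/3})} to approximate a single ℓ_1 ReLU neuron, even with arbitrary activations and unrestricted weights. For the inner product, ℓ_2 and ℓ_∞, we also determine the exact limiting error between consecutive powers of d.

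## 1 Introduction

A convolution layer compares each sliding window with a kernel. Flatten the window to $x\in\mathbb R^d$ and the kernel to $z\in\mathbb R^d$. Here $d$ is the kernel size times the number of channels, so it is large even for 3D data. The traditional comparison is $\langle x,z\rangle$. Zhang et al. [1], extending AdderNet [2], use

$$\|x-z\|_p=\Big(\sum_{j=1}^d|x_j-z_j|^p\Big)^{1/p}.$$

They argue informally that $p=\infty$ loses features, that $p=2$ is close to the traditional convolution, and that $p=1$ is both cheap and effective. Universal approximation cannot support this comparison, since it holds for all norms and ignores the number of kernels. We therefore ask what each norm can express when the number of kernels does not grow with $d$.

**On the positive side**, the ℓ_1 distance is complete among coordinatewise similarity measures. At a cost depending only on the accuracy, it simulates the inner product, every finite ℓ_r distance, and even a separately learned Lipschitz function on each coordinate. The same is true of ℓ_3 and ℓ_{2.01}.

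**On the negative side**, this fails for ℓ_2, ℓ_4, ℓ_6, …, ℓ_∞ and the inner product itself. No fixed polynomial width lets these Nets approximate one ℓ_1 neuron to every fixed accuracy.

**Contributions.** 1) We determine all exponents with dimension-free approximation. 2) We find the optimal dependence on the accuracy for ℓ_1. 3) We prove a feature-loss inequality for the remaining exponents, with no restriction on weights or activations, and derive their error curves from it.

## 2 Related Work

**Approximation by Distance-Based Neurons.** With a suitable activation, density follows from the theory of radial basis functions [3]. The argument in [1] applies that theory to the norm itself, which is not integrable, and we do not use it. Chen et al. [4] prove universality of AdderNets and give a width bound for Lipschitz targets that is exponential in $d$. Dimension-free bounds for inner product Nets go back to Barron [5]. We know of no earlier dimension-free simulation by ℓ_1 neurons, or classification of the exponents. Our condition on $p$ resembles the non-polynomial condition on activations in [6] and the exclusion of even exponents in the Plotkin–Rudin theorem [7].

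**Lower Bounds for Shallow Nets.** Exponential lower bounds for inner product Nets were proved under heavy-tailed distributions [8, 9] or with bounded weights [10, 11]. The targets in [9] are oscillating functions of an additive statistic. For ℓ_1-radial targets, Safran and Shamir [12] obtained a polynomial lower bound and conjectured that it could be considerably improved. Recent work [13] gives sharp bounds under product distributions, including lower bounds for arbitrary ridge profiles, and is the closest to our inner product case. To our knowledge these bounds do not cover ℓ_p approximants. Error curves with steps at integer powers of $d$ are known for random, frozen first layers [14]. Ours allow every kernel to be optimized.

**Sources of the Techniques.** The upper bound uses Maurey's sampling argument (see [5]), color-coding [15], and finite differences in the weights [6]. The main lower bound is a robust form of the shifted partial derivative method [16, 17], made possible by Forster's isotropic position [18]. We also use random restrictions [19] and the alternating sums familiar from ridge function theory [20].

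## 3 Methodology

**Notations.** The input $x\in[-1,1]^d$ has law $\mu$, which is uniform unless stated otherwise. We write $\|\cdot\|$ for the $L^2(\mu)$ norm.

An *ℓ_p neuron* is a function $g(\|x-z\|_p)$, where $z\in\mathbb R^d$ and $g$ is any locally bounded Borel function. An *inner product neuron* is $g(\langle x,z\rangle)$, and we label this case $p=\mathrm{ip}$. A *Net of width $n$* is a sum of $n$ neurons of one type, each with its own $g$ and $z$. Biases, normalization and output weights are absorbed in $g$. Let $N_p(F,\varepsilon)$ be the least width of a Net $f$ with $\|F-f\|\le\varepsilon$.

An *additive unit* is a function

$$\sigma(Z(x)),\qquad Z(x)=\sum_{j=1}^d\varphi_j(x_j),$$

where $\sigma$ is 1-Lipschitz, $\varphi_j$ is $a_j$-Lipschitz, and

$$\sum_j a_j^2\le1,\qquad \mathbb E_\mu e^{tZ}\le e^{t^2/2}\quad\text{for all }t\in\mathbb R.\tag{1}$$

For a product measure, Hoeffding's lemma shows that the second condition just says $\mathbb EZ=0$. Let $\mathcal K(\mu)$ be the set of finite combinations of additive units whose coefficients have absolute sum at most 1.

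Up to scaling, this class contains shallow inner product Nets with Lipschitz activations, neurons based on any similarity $d^{-1/2}\sum_jS(x_j,z_j)$ with $S$ Lipschitz, and two-layer Kolmogorov–Arnold networks [21] with Lipschitz edge functions. The number of units is unrestricted.

### 3.1 Dimension-Free Universal Approximation

**Theorem 1.** *Let $p\in[1,\infty]$ and let $\mu$ be uniform. Then*

$$\sup_d\ \sup_{F\in\mathcal K(\mu)}N_p(F,\varepsilon)<\infty\quad\text{for every }\varepsilon>0$$

*if and only if $p$ is finite and not an even integer.*

*For such $p$, suppose also that all units of $F$ satisfy $\max_ja_j\le\beta/\sqrt d$. Then neurons of the form $c\,\mathrm{ReLU}(\|x-z\|_p-b)$ suffice, with a width depending only on $p,\varepsilon,\beta$.*

A kernel has only one parameter per coordinate, so it cannot reproduce the functions $\varphi_j$. A randomly placed kernel with a small displacement can reproduce them on average. The errors on different coordinates are independent, and their total variance does not grow with $d$. Sec. A.1 proves sufficiency. Necessity follows from Corollary 5.

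### 3.2 The Optimal Width of ℓ_1-norm Nets

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $d$, all probability measures $\mu$ on $[-1,1]^d$, all $F\in\mathcal K(\mu)$ and all $\varepsilon\in(0,1)$,*

$$N_1(F,\varepsilon)\le\exp(C/\varepsilon^2).$$

*For every sufficiently small $\varepsilon$, there are a dimension $d$ and an inner product neuron $F\in\mathcal K(\mu)$, with $\mu$ uniform, such that $N_1(F,\varepsilon)\ge\exp(c/\varepsilon^2)$.*

Removing the multiplications from the similarity measure thus has a price in the accuracy and none in the dimension. The proof is in Secs. A.1 and A.2.

### 3.3 Feature Loss Analysis

Call $p$ *exceptional* if it is $\mathrm{ip}$, an even integer, or $\infty$. Set $q=1$, $q=p$ or $q=0$, respectively. Let $\mathcal P_q$ be the polynomials of degree at most $q$, viewed in $L^2$ of the uniform law on $[-1,1]$.

**Theorem 3.** *Let $p$ be exceptional. There is a linear space of polynomials $\tau$, dense in $\mathcal P_q^\perp$, each with a constant $C=C(p,\tau)$ for which the following holds.*

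*Let $B_1,\dots,B_m\subset[d]$ be disjoint sets of size $b$, where $m\ge1$, and put $T_i=b^{-1/2}\sum_{j\in B_i}\tau(x_j)$. Let $\Theta\in L^2$ depend only on the coordinates outside these sets. Every Net $f$ of width $n$ satisfies*

$$\big|\mathbb E[f\,\Theta\,T_1\cdots T_m]\big|\le\sqrt n\,(C/b)^{m/2}\,\|f\|\,\|\Theta\|.\tag{2}$$

Only the norm of the whole Net appears on the right, so large weights and cancellation between neurons do not help. For example, an ℓ_∞-norm Net of width $o(d)$ is asymptotically uncorrelated with the mean of its window. The proof is in Secs. A.3 and A.4.

### 3.4 Comparison of the ℓ_p-norm Nets

Let $\psi$ be continuous on $[-1,1]$ with mean 0 and variance 1. Let $\sigma$ be Lipschitz, with coefficients $\hat\sigma_k$ in the orthonormal Hermite basis. Define

$$F_d=\sigma\Big(d^{-1/2}\sum_j\psi(x_j)\Big),\qquad\alpha=\operatorname{dist}(\psi,\mathcal P_q),$$

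$$E_m^2=\sum_{k\ge0}\hat\sigma_k^2\ \Pr\big[\mathrm{Bin}(k,\alpha^2)\ge m\big].$$

Let $e_p(n)$ be the infimum of $\|F_d-f\|$ over Nets of width $n$.

**Theorem 4.** *Let $p$ be exceptional, fix $m\ge1$, and let $d\to\infty$.*

*(a) If $n=o(d^m)$, then $\liminf e_p(n)\ge E_m$.*

*(b) If $p\in\{\mathrm{ip},2,\infty\}$ and $n/d^{m-1}\to\infty$, then $\limsup e_p(n)\le E_m$.*

*(c) For every even $p$ and all $n,d$, we have $e_p(n)\le e_{\mathrm{ip}}(n)$.*

In the three cases of (b), the optimal error therefore converges to $E_m$ throughout the range $d^{m-1}\ll n\ll d^m$.

**Corollary 5.** *Let $H_d(x)=\mathrm{ReLU}\big((\|x\|_1-d/2)/\sqrt d\big)$, which is both an ℓ_1 neuron and an additive unit. For each exceptional $p$ there are $c,C>0$ such that, for all small $\varepsilon$ and all $d\ge d_0(p,\varepsilon)$,*

$$d^{\,c\varepsilon^{-4/3}}\le N_p(H_d,\varepsilon)\le d^{\,C\varepsilon^{-4/3}}.$$

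Both results are proved in Sec. A.5. Table 1 collects the cases.

**Table 1: Width needed for $H_d$ at fixed accuracy.**

| Neuron | Width | Lost fraction $\alpha^2$ |
|---|---|---|
| ℓ_1 | 1 | – |
| ℓ_p, $p$ finite and not even | independent of $d$ | – |
| ℓ_2 | $d^{\Theta(\varepsilon^{-4/3})}$ | 1/16 |
| ℓ_4, ℓ_6, … | $d^{\Theta(\varepsilon^{-4/3})}$ | positive |
| inner product, ℓ_∞ | $d^{\Theta(\varepsilon^{-4/3})}$ | 1 |

Taking $\psi$ proportional to $t^2-1/3$ and $\sigma=\mathrm{ReLU}$ makes $F_d$ a single ℓ_2 neuron, while $\alpha=1$ for the inner product. These two convolutions are therefore also inequivalent in one layer.

## 4 Limitations

The results concern $L^2$ approximation by one hidden layer and do not address training. The lower bounds use the uniform distribution. For non-even $p\ne1$ we give no explicit dependence on $\varepsilon$, and for even $p\ge4$ we do not prove that the curve $E_m$ is attained. Without the condition $\max_ja_j\le\beta/\sqrt d$, our construction uses polynomial activations of $\|x-z\|_p^p$, whose coefficients may grow with $d$.

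## 5 Conclusion

In high dimension the ℓ_p-norm convolutions form two classes. Finite non-even exponents simulate every normalized additive unit with a dimension-free number of kernels. Even exponents, ℓ_∞ and the inner product need an arbitrarily large power of $d$ for one ℓ_1 neuron. The ℓ_1 distance, which needs no multiplication, belongs to the first class.

# Appendix

## A Proofs

### A.1 The upper bounds in Theorems 1 and 2

We treat two settings together.

- **(I)** $p=1$, $\mu$ is arbitrary, and $\eta=0$.
- **(II)** $p$ is finite and not even, $\mu$ is uniform, and $\eta\in(0,1)$ will be chosen in terms of $\varepsilon$.

Put $\omega(t)=p|t|^{p-1}\operatorname{sgn}t$. An *atom* is a function $\xi(t)=c+w\,\omega(t-z)$ on $[-1,1]$ with $|z|\le2$.

**Lemma 1.** *Let $\nu$ be a marginal of $\mu$. There is $A=A(p,\eta)$, equal to 2 in setting (I), with the following property. Every $L$-Lipschitz function $u$ admits a random atom $\xi$ such that $\|\mathbb E\xi-u\|_{L^2(\nu)}\le\eta L$ and, almost surely,*

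$$\int\xi\,d\nu=\int u\,d\nu,\qquad\sup\Big|\xi-\int u\,d\nu\Big|\le AL,\qquad|w|\le AL,\qquad\nu(\{z\})=0.$$

*Proof.* The constant $c$ is always chosen to match the means.

In setting (I), take $z$ uniform on $[-1,1]$ and $w=u'(z)$. Then $\mathbb E[w\operatorname{sgn}(t-z)]=u(t)-\frac12(u(1)+u(-1))$, so $\mathbb E\xi=u$. The other properties are immediate.

In setting (II), we first show that the functions $\omega(\cdot-z)$, $|z|\le2$, span a dense subspace of $L^2[-1,1]$. Suppose $\int_{-1}^1v(t)\omega(t-z)\,dt=0$ for all these $z$.

If $p$ is odd, then $\omega^{(p)}=2\,p!\,\delta_0$ in distributions, so differentiating $p$ times gives $v=0$. If $p$ is not an integer, differentiating at $z=3/2$ gives

$$\int v(t)(3/2-t)^{p-1-k}dt=0\qquad(k\ge0),$$

because $(p-1)\cdots(p-k)\neq0$. Polynomials in $(3/2-t)^{-1}$ are dense, so again $v=0$.

The mean-zero 1-Lipschitz functions form a compact subset of $L^2$. Hence each is within $\eta$ of a finite sum $\sum_i\beta_i\omega(\cdot-z_i)$ with $\sum_i|\beta_i|$ bounded in terms of $p,\eta$. Pick $z=z_i$ with probability proportional to $|\beta_i|$, and set $w=\operatorname{sgn}(\beta_i)\sum_l|\beta_l|$. Matching the means does not increase the error. Scaling by $L$ finishes the proof. ∎

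**Step 1: polynomial activations.** Consider a unit $\sigma(Z)$. By (1), $\mathbb EZ=0$, so we may assume that each $\varphi_j$ has mean zero. Then $|\varphi_j|\le2a_j$.

Fix a real Schwartz function $\kappa$ with integral 1 and Fourier support in $[-1,1]$. Bernstein's inequality gives $\|\kappa^{(k)}\|_{L^1}\le\|\kappa\|_{L^1}$. For $T\ge1$, the function $\sigma_T=\sigma*(T\kappa(T\cdot))$ therefore satisfies

$$|\sigma-\sigma_T|\le C/T,\qquad|\sigma_T^{(k)}|\le CT^k\quad(k\ge1).$$

By (1), $\|Z^K\|\le(C\sqrt K)^K$. The Taylor remainder of order $K$ thus has norm at most $(CT/\sqrt K)^K$. With suitable $T=O(1/\varepsilon)$ and $K=O(1/\varepsilon^2)$, we obtain

$$\Big\|\sigma(Z)-\sum_{k<K}c_kZ^k\Big\|\le\varepsilon/4,\qquad|c_k|\le CT^k/k!\quad(k\ge1).\tag{3}$$

**Step 2: products on disjoint coordinates.** Let $\pi$ be a partition of $[k]$ with part sizes $s_1,\dots,s_r$. Color the coordinates by a uniformly random map $\chi:[d]\to[r]$, and put

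$$Y_i=\sum_{j:\chi(j)=i}\varphi_j(x_j)^{s_i}.$$

Indices $j_1,\dots,j_r$ receive the colors $1,\dots,r$ with probability $r^{-r}$ if they are distinct, and with probability 0 otherwise. Grouping the terms of $Z^k$ by their pattern of equal indices gives

$$Z^k=\sum_\pi r^r\,\mathbb E_\chi[Y_1\cdots Y_r].\tag{4}$$

The function $\varphi_j^s$ is $4^{s-1}a_j^s$-Lipschitz. Let $\xi_{j,s}$ be its random atom from Lemma 1, all chosen independently of each other and of $\chi$. With $M=A+4$, we have $|\xi_{j,s}|\le(Ma_j)^s$. Define

$$X_i=\sum_{j:\chi(j)=i}\xi_{j,s_i}(x_j),\qquad\tilde Y_i=\mathbb E[X_i\mid\chi],$$

where the expectation is over the atoms. By independence, $\mathbb E[\prod_iX_i\mid\chi]=\prod_i\tilde Y_i$.

In setting (I), $\tilde Y_i=Y_i$. In setting (II), the errors on different coordinates are independent and centered under $\mu$, so $\|\tilde Y_i-Y_i\|\le4^{s_i}\eta$. Also $\|Y_i\|\le2^{s_i}$. Different factors use disjoint coordinates, so their $L^2$ norms multiply, and

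$$\Big\|\prod_i\tilde Y_i-\prod_iY_i\Big\|\le C_k\eta.\tag{5}$$

**Step 3: a dimension-free second moment.**

**Lemma 2.** *We have $\mathbb E\|X_1\cdots X_r\|^2\le B_\pi^2$, where $B_\pi=(12M)^kk^{-k/2}\prod_i\sqrt{s_i!}$.*

*Proof.* Fix $x$. The number $2^{-r}\mathbb E\prod_iX_i^2$ is the coefficient of $\prod_it_i^2$ in $\mathbb E\exp(\sum_it_iX_i)$. This expectation factors over $j$, and powers $t_i^3$ and higher can be discarded. It is therefore also the coefficient of $\prod_it_i^2$ in $\prod_j(1+u_j)$, where

$$u_j=\frac1r\sum_{i=1}^r\Big(t_i\,\mathbb E\xi_{j,s_i}(x_j)+\frac{t_i^2}2\,\mathbb E\xi_{j,s_i}(x_j)^2\Big).$$

Take complex $t_i$ with $|t_i|=R^{s_i}/\sqrt{s_i!}$. Set

$$\rho_j=RMa_j,\qquad\bar t=\frac1r\sum_{i:s_i=1}t_i,\qquad v_j=\bar t\;\mathbb E\xi_{j,1}(x_j).$$

Then $|\bar t|\le R$ and $|v_j|\le\rho_j$. We claim that

$$|1+u_j|\le\exp(\operatorname{Re}v_j+3\rho_j^2).$$

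If $\rho_j\le1$, then $|u_j-v_j|\le\frac32\rho_j^2$ and $|u_j|\le\frac32\rho_j$. The claim follows from $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$. If $\rho_j>1$, the inequality $\rho_j^{2s}/s!\le e^{\rho_j^2}$ gives $|1+u_j|\le\frac52e^{\rho_j^2}\le e^{2\rho_j^2}$, while $\operatorname{Re}v_j\ge-\rho_j^2$.

Put $\tilde Z(x)=\sum_j\mathbb E\xi_{j,1}(x_j)$. Cauchy's coefficient estimate yields

$$\mathbb E\prod_iX_i(x)^2\le2^rR^{-2k}\Big(\prod_is_i!\Big)\exp\big(R|\tilde Z(x)|+3R^2M^2\big).$$

Moreover, $\mathbb E_\mu e^{R|\tilde Z|}\le2e^{R^2M^2/2}$. This follows from (1) in setting (I), where $\tilde Z=Z$, and from Hoeffding's lemma in setting (II). Take $R=\sqrt k/M$ and use $2(2e^{7/2})^k\le144^k$. ∎

**Step 4: sampling.** Apply (3)–(5) to every unit of $F\in\mathcal K(\mu)$. In setting (II), choose $\eta=\eta(\varepsilon)$ so that the total error from (5) is at most $\varepsilon/4$. Then $F$ is within $\varepsilon/2$ of

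$$\text{constant}+\sum_\lambda\gamma_\lambda\,\mathbb E\Pi_\lambda.$$

Here $\lambda$ specifies a unit, a degree $1\le k<K$ and a partition $\pi$, and $\Pi_\lambda=X_1\cdots X_r$. Write $B_\lambda=B_\pi$. Counting partitions by their ordered part sizes,

$$\sum_\pi r^r\prod_i\sqrt{s_i!}=\sum_r\frac{r^r}{r!}\sum_{s_1+\dots+s_r=k}\frac{k!}{\prod_i\sqrt{s_i!}}\le(2e)^kk!.$$

Consequently

$$W:=\sum_\lambda|\gamma_\lambda|B_\lambda\le C\sum_{k\ge1}(24eMT)^kk^{-k/2}\le\exp(C'M^2/\varepsilon^2).$$

Draw $\lambda$ with probability $|\gamma_\lambda|B_\lambda/W$, and form $\operatorname{sgn}(\gamma_\lambda)(W/B_\lambda)\Pi_\lambda$. This random function has mean $\sum_\lambda\gamma_\lambda\mathbb E\Pi_\lambda$ and expected squared norm at most $W^2$. Some average of $n_0=\lceil16W^2/\varepsilon^2\rceil$ samples is therefore within $\varepsilon/4$ of its mean.

We have approximated $F$ within $3\varepsilon/4$ by a constant and $n_0$ products. Both $n_0$ and the coefficients of the products are bounded in terms of $p,\varepsilon$.

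**Step 5: a product costs $2^r$ neurons.** Fix a sampled product. Each coordinate occurs in exactly one atom, so the atoms define vectors $z,w\in\mathbb R^d$. For $S\subset[r]$, let $w^S$ be $w$ restricted to the coordinates with colors in $S$. Put

$$D_i=h^{-1}\big(\|x-z+hw^{\{i\}}\|_p^p-\|x-z\|_p^p\big).$$

For constants $c_0,\dots,c_r$, disjointness of the colors gives

$$V_S:=h^{-1}\|x-z+hw^S\|_p^p+c_0+\sum_{i\in S}c_i=V_\varnothing+\sum_{i\in S}(D_i+c_i).$$

The polarization identity now reads

$$\frac1{r!}\sum_{S\subset[r]}(-1)^{r-|S|}V_S^r=\prod_{i=1}^r(D_i+c_i).\tag{6}$$

Each $V_S^r$ is one ℓ_p neuron. Let $c_i$ be the sum of the constants in the atoms of $X_i$. As $h\to0$, we have $D_i+c_i\to X_i$ boundedly and $\mu$-almost everywhere, since no marginal charges $z_j$.

Taking $h$ small gives

$$N_p(F,\varepsilon)\le1+2^Kn_0\le\exp(CM^2/\varepsilon^2).$$

In setting (I), $M=6$. This proves the upper bound of Theorem 2 and the first sufficiency statement of Theorem 1.

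**Step 6: ReLU activations.** Work in setting (II) with $\max_ja_j\le\beta/\sqrt d$. Constants may now depend on $p,\varepsilon,\beta$. We have $|w_j|\le C/\sqrt d$. Take $h=\delta\sqrt d$ with $C\delta\le1$, and choose $c_i$ so that $D_i+c_i$ and $X_i$ have the same mean.

The difference of these two functions is a sum of independent centered terms. The $j$-th has norm at most

$$|w_j|\sup_{|u|\le C\delta}\|\omega(\cdot+u)-\omega\|_{L^2[-3,3]}.$$

Hence the difference tends to zero with $\delta$, uniformly in $d$. The norms $\|X_i\|$ are bounded, and different colors are independent under $\mu$. A fixed $\delta$, independent of $d$, therefore makes (6) as close to $\prod_iX_i$ as required.

Choose $c_0$ to center $V_\varnothing$. Each $V_S$ then has bounded mean and, up to a constant, is a sum of independent terms bounded by $4^p/(\delta\sqrt d)$. Its tails are sub-Gaussian uniformly in $d$.

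Furthermore, $V_S=h^{-1}\operatorname{sgn}(\rho)|\rho|^p+\text{constant}$ is an increasing function of $\rho=\|x-z+hw^S\|_p$. Take a grid in an interval $[-H,H]$ of values of $V_S$. Interpolate $V_S^r$ linearly in $\rho$ at the corresponding points, and extend by constants outside.

Inside the interval, the error is at most the oscillation of $v^r$ on a grid cell. Outside, it is at most $2|V_S|^r$. Both contributions can be made small in $L^2$ with a number of grid points independent of $d$. The interpolant is a combination of that many functions $\mathrm{ReLU}(\rho-b)$ and a constant. Constants are multiples of $\mathrm{ReLU}(\rho+1)-\mathrm{ReLU}(\rho)$. ∎

### A.2 The lower bound in Theorem 2

Let $d=2k$, $h=1/8$ and $\lambda=8\pi$. The inner product neuron

$$F(x)=\frac{\cos\big(\lambda(x_1+x_3+\dots+x_{2k-1})\big)}{\lambda\sqrt k}$$

is an additive unit. It satisfies $\|F\|^2=1/(2\lambda^2k)$ and $F^2\le1/(\lambda^2k)$.

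Sample the pairs $(x_{2l-1},x_{2l})$ independently as follows. With probability $(1-h)^2$, call the pair *active*, choose a center $c$ uniformly in $[-1+h,1-h]^2$, and choose one of $c\pm he_1$, $c\pm he_2$ uniformly. This contributes density at most $1/4$. Otherwise sample from the residual density, so that the pair is uniform on the square.

Let $\mathcal G$ record the active set, the centers and the inactive pairs. Let $s=\pm1$ be $-1$ raised to the number of active pairs displaced along $e_2$. Since $\lambda h=\pi$, the product $sF$ is constant given $\mathcal G$.

For a given ℓ_1 neuron, call a pair *clean* if it is active and both coordinates of its center are at distance at least $h$ from the corresponding kernel entries. This has probability at least $(1-2h)^2>1/2$. In a clean pair, the two $e_1$ displacements change the ℓ_1 distance by $+h$ and $-h$, and so do the two $e_2$ displacements. One clean pair thus makes the neuron conditionally orthogonal to $s$.

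For a Net $f$ of width $n$, it follows that $\mathbb E[sf\mid\mathcal G]=0$ outside an event of probability $n2^{-k}$. Where this holds, Cauchy–Schwarz gives

$$\mathbb E[(F-f)^2\mid\mathcal G]\ge\mathbb E[sF\mid\mathcal G]^2=F^2.$$

Therefore $\|F-f\|^2\ge(\tfrac12-n2^{-k})/(\lambda^2k)$. If $n\le2^{k-2}$, the error is at least $1/(16\pi\sqrt k)$. Take $k$ to be the largest integer below $(16\pi\varepsilon)^{-2}$. ∎

### A.3 Proof of Theorem 3 for the inner product and even p

We prove (2) for sums of $n$ functions $g(\sum_jP_j(x_j))$ with $P_j\in\mathcal P_q$. This class is preserved when coordinates are fixed. By conditioning on the coordinates outside the blocks and applying Cauchy–Schwarz, we may assume that the blocks cover $[d]$ and $\Theta=1$. By approximation in $L^2$, we may assume that the activations are smooth.

We associate to $f$ a matrix whose trace is the desired correlation, whose rank is controlled by $n$, and whose Frobenius norm is controlled by $\|f\|$. Expectations in one variable are uniform on $[-1,1]$.

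**The test functions.** Put

$$\gamma(t)=(1-t^2)^2,\qquad Du=\gamma u',\qquad V=\mathbb R+\gamma\mathcal P_{q-1},\qquad s=\dim V=q+1.$$

Thus $D\mathcal P_q\subset V$. We use the functions $\tau=-(\gamma h)'$, where $h$ is a polynomial orthogonal to $V$. Integration by parts gives $\mathbb E[\tau u]=\mathbb E[hDu]$, so $\tau\perp\mathcal P_q$.

To prove density, let $u\in L^2$ be orthogonal to all these $\tau$. The functional $h\mapsto-\mathbb E[u(\gamma h)']$ on polynomials then equals $h\mapsto\mathbb E[vh]$ for some $v\in V$. The equality extends to $C^1$, so $\gamma u'=v$ in distributions on $(-1,1)$. Hence $u'=P+c/\gamma$ with $P\in\mathcal P_{q-1}$. A primitive of $1/\gamma$ is not in $L^2$. Thus $c=0$ and $u\in\mathcal P_q$, as required.

**Lemma 3.** *There is a basis $v=(v_1,\dots,v_s)$ of $V$ such that $e(t)=v(t)/|v(t)|$ satisfies $\mathbb E[ee^\top]=I/s$. For the map $\mathsf A(u)=\mathbb E[u\,ee^\top]$, there is $\theta\in(0,1)$ such that every mean-zero $u$ satisfies*

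$$\langle\mathsf A(1),\mathsf A(u)\rangle_F=0,\qquad\|\mathsf A(u)\|_F^2\le\frac\theta s\|u\|^2.$$

*Also $\|\mathsf A(1)\|_F^2=1/s$.*

*Proof.* Start with any basis $v$. It never vanishes, since $1\in V$.

A nonzero polynomial $P$ of bounded degree satisfies $\mathbb E\log|P|\ge\log\sup_{[-1,1]}|P|-C$. To see this, factor $P$ and use $\mathbb E\log|t-\zeta|\ge\log(1+|\zeta|)-C$ for complex $\zeta$. Applying it to the largest row of a matrix $B$ gives

$$\mathbb E\log|Bv|\ge\log\|B\|_F-C.$$

The left side therefore attains a minimum on $\{\det B=1\}$. Replace $v$ by $Bv$ at a minimizer. Differentiating in all traceless directions shows that $\mathbb E[ee^\top]$ is scalar, and its trace is 1.

It follows that $\mathsf A(1)=I/s$ and $\langle\mathsf A(1),\mathsf A(u)\rangle_F=\mathbb E[u]/s$. The symmetric kernel $k(t,t')=s\langle e(t),e(t')\rangle^2$ has row means 1, so

$$s\|\mathsf A(u)\|_F^2=\|u\|^2-\tfrac12\mathbb E\big[k(t,t')(u(t)-u(t'))^2\big].$$

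The kernel is positive almost everywhere, because $\langle v(t),v(t')\rangle$ is a nonzero polynomial. Thus $s\|\mathsf A(u)\|_F^2<\|u\|^2$ for every nonzero mean-zero $u$. Since $\mathsf A$ has finite rank, its norm on this subspace is attained, which gives $\theta<1$. ∎

**The matrix for one block.** Put $y=v/|v|^2$, so that $yv^\top=ee^\top$. Index rows and columns by pairs $(j,a)$, where $j\in[b]$ and $a\in[s]^{[b]\setminus\{j\}}$. With $D_j$ denoting $D$ in coordinate $j$, define

$$\Lambda(f)_{(j,a),(j',a')}=\mathbb E\Big[\Big(h(x_j)\prod_{l\ne j}y_{a_l}(x_l)\Big)\Big(D_{j'}f\prod_{l\ne j'}v_{a'_l}(x_l)\Big)\Big].\tag{7}$$

*Trace.* Since $\sum_ay_av_a=1$,

$$\operatorname{tr}\Lambda(f)=\sum_j\mathbb E[h(x_j)D_jf]=\mathbb E\Big[f\sum_j\tau(x_j)\Big].\tag{8}$$

*Frobenius norm.* The submatrix $\Lambda_{jj'}(f)$ is obtained by applying a tensor product of one-variable maps to $f$. Outside $\{j,j'\}$ the map is $\mathsf A$. If $j=j'$, the remaining map is $u\mapsto\mathbb E[\tau u]$. If $j\ne j'$, the remaining maps are

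$$u\mapsto\mathbb E[hvu],\qquad u\mapsto\mathbb E[yDu]=-\mathbb E[(\gamma y)'u].$$

These three special maps are bounded on $L^2$ and vanish on constants. For $\mathbb E[hvu]$, this uses $h\perp V$.

Write $f=\sum_{J\subset[b]}f_J$ for the orthogonal decomposition in which $f_J$ depends only on the coordinates in $J$ and has mean zero in each of them. Only sets $J\supset\{j,j'\}$ contribute to $\Lambda_{jj'}(f)$. Two such sets differ at a coordinate carrying $\mathsf A$, so their contributions are orthogonal by Lemma 3. The same lemma gives

$$\|\Lambda_{jj'}(f)\|_F^2\le Cs^{-b}\sum_{J\supset\{j,j'\}}\theta^{|J|}\|f_J\|^2.$$

Each $J$ is counted for $|J|^2$ pairs, and $\sup_kk^2\theta^k<\infty$. Hence

$$\|\Lambda(f)\|_F^2\le C_0s^{-b}\|f\|^2,\tag{9}$$

with $C_0$ independent of $b$.

**Several blocks.** Apply $\Lambda$ in each block, and let $\mathsf M=\Lambda^{\otimes m}(f)$. Hilbert space operator norms multiply under tensor products. Thus (8) and (9) give

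$$\operatorname{tr}\mathsf M=b^{m/2}\,\mathbb E[fT_1\cdots T_m],\qquad\|\mathsf M\|_F^2\le C_0^ms^{-bm}\|f\|^2.$$

*Rank.* Consider one neuron $g(\Phi)$ with $\Phi=\sum_jP_j(x_j)$. For coordinates $j_1,\dots,j_m$ in different blocks,

$$D_{j_1}\cdots D_{j_m}g(\Phi)=g^{(m)}(\Phi)\prod_i(DP_{j_i})(x_{j_i}).$$

Since $DP_j\in V$, all the column functions in the $m$-block version of (7) belong to $g^{(m)}(\Phi)\,V^{\otimes bm}$. This space has dimension at most $s^{bm}$. Therefore $\operatorname{rank}\mathsf M\le ns^{bm}$.

Combining the three facts,

$$b^{m/2}\big|\mathbb E[fT_1\cdots T_m]\big|\le\sqrt{\operatorname{rank}\mathsf M}\,\|\mathsf M\|_F\le\sqrt n\,C_0^{m/2}\|f\|.\qquad∎$$

### A.4 Proof of Theorem 3 for p = ∞

Let $\tau$ be any mean-zero polynomial. Fixing coordinates preserves ℓ_∞ neurons, so we again assume that the blocks cover $[d]$ and $\Theta=1$.

For each $j$, draw independent uniform points $a_j,a_j'$. Declare $j$ *free* with probability $1/7$, independently, and let $J$ be the free set. For $j\notin J$ put $x_j=a_j$. For $j\in J$ put $x_j=a_j$ or $a_j'$ according to whether a uniform sign $y_j$ is $+1$ or $-1$. Given $J$, the vector $x$ is uniform. Given $(a,a',J)$, the Net is a function of $y\in\{\pm1\}^J$, with Fourier–Walsh coefficients $\hat f(S)$.

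Consider one neuron with kernel $z$, and condition on the unordered pairs $\{a_j,a_j'\}$. Sort the coordinates by decreasing $U_j=\max(|a_j-z_j|,|a_j'-z_j|)$. Call $j$ *blocking* if it is not free and $|a_j-z_j|=U_j$. Independently, each coordinate is free with probability $1/7$ and blocking with probability at least $3/7$.

Coordinates after the first blocking one cannot affect $\|x-z\|_\infty$. Let $R$ count the free coordinates before it, or all free coordinates if none is blocking. Then $\Pr[R\ge r]\le4^{-r}$. The restricted neuron has at most $2^R$ nonzero coefficients, and $\mathbb E2^R\le2$. The Net thus has at most $2n$ nonzero coefficients in expectation. By Cauchy–Schwarz and Parseval,

$$\mathbb E\sum_{S\subset J}|\hat f(S)|\le\sqrt{2n}\,\|f\|.\tag{10}$$

Let $S$ contain one coordinate from each block, and put $\Delta_j=\tau(a_j)-\tau(a_j')$. For free $j$, we have $y_j\Delta_j=\tau(x_j)-\tau(x_j^*)$, where $x_j^*$ is the unused point. The unused points are independent, uniform and independent of $x$. Hence

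$$\mathbb E\Big[\mathbf 1_{S\subset J}\,\hat f(S)\prod_{j\in S}\Delta_j\Big]=7^{-m}\,\mathbb E\Big[f\prod_{j\in S}\tau(x_j)\Big].$$

Sum over these $S$ and apply (10):

$$b^{m/2}\big|\mathbb E[fT_1\cdots T_m]\big|\le(14\sup|\tau|)^m\sqrt{2n}\,\|f\|.\qquad∎$$

### A.5 Proof of Theorem 4 and Corollary 5

All normalized sums below have bounded, independent, centered summands. Their moments are bounded uniformly in $d$, so the central limit theorem applies to continuous functions of polynomial growth.

**Part (a).** We may assume $\alpha>0$. Choose a unit-norm $\tau$ from Theorem 3 with $\alpha'=\mathbb E[\psi\tau]$ close to $\alpha$. Write $\psi=\alpha'\tau+\beta'\tilde\tau$, where $1,\tau,\tilde\tau$ are bounded and orthonormal. Then $\alpha'^2+\beta'^2=1$.

Fix $L$, and take $L$ disjoint blocks of size $b=\lfloor d/L\rfloor$. Let $T_i$ and $\tilde T_i$ be the normalized block sums of $\tau$ and $\tilde\tau$. For disjoint $I,I'\subset[L]$, the functions

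$$U_{I,I'}=\prod_{i\in I}T_i\prod_{i\in I'}\tilde T_i$$

are orthonormal. Let $f$ be a Net of width $o(d^m)$ with error $e_p(n)+o(1)$. Its norm is bounded, so Theorem 3 gives $\mathbb E[fU_{I,I'}]\to0$ whenever $|I|\ge m$.

Let $G_i,\tilde G_i$ be independent standard Gaussians, and put $G=L^{-1/2}\sum_i(\alpha'G_i+\beta'\tilde G_i)$. With $k=|I|+|I'|$,

$$\mathbb E[F_dU_{I,I'}]\to\mathbb E\Big[\sigma(G)\prod_{i\in I}G_i\prod_{i\in I'}\tilde G_i\Big]=\hat\sigma_k\sqrt{k!}\,L^{-k/2}\alpha'^{|I|}\beta'^{|I'|}.$$

The equality follows from the Hermite generating function. Bessel's inequality now gives

$$\liminf\|F_d-f\|^2\ge\sum_{k\le L}\hat\sigma_k^2\,\frac{k!\binom Lk}{L^k}\,\Pr[\mathrm{Bin}(k,\alpha'^2)\ge m].$$

Let $L\to\infty$ and then $\alpha'\to\alpha$. Dominated convergence proves (a). The argument applies equally along any subsequence of dimensions.

**Part (b).** Write $\psi=P+\tau$ with $P\in\mathcal P_q$ and $\tau\perp\mathcal P_q$. Both have mean zero. The sums

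$$S_1=d^{-1/2}\sum_jP(x_j),\qquad S_2=d^{-1/2}\sum_j\tau(x_j)$$

converge to independent Gaussians with variances $1-\alpha^2$ and $\alpha^2$. The orthonormal Hermite polynomials satisfy

$$h_k\big(\sqrt{1-\alpha^2}\,g_1+\alpha g_2\big)=\sum_{l=0}^k\binom kl^{1/2}\alpha^l(1-\alpha^2)^{(k-l)/2}h_{k-l}(g_1)h_l(g_2).$$

Keep the terms with $l<m$ and truncate in $k$. For any $\delta>0$, this gives a fixed polynomial $Q$, of degree less than $m$ in its second variable, with

$$\lim\|F_d-Q(S_1,S_2)\|\le E_m+\delta.$$

In $S_2$, replace $\tau$ by an $L^2$-close mean-zero function $\tau_0$. Take a polynomial if $p\in\{\mathrm{ip},2\}$ and a step function if $p=\infty$. The limiting error is continuous in the Gaussian covariances, so this costs at most another $\delta$.

Now $Q(S_1,S_2)$ is a sum of $O(d^{m-1})$ terms. Each is a multiple of a bounded power of $S_1$ times at most $m-1$ factors $\tau_0(x_j)$. It remains to represent each term by $O(1)$ neurons.

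We use the fact that a polynomial of bounded degree in boundedly many variables $u_i$ is a sum of boundedly many univariate polynomials in forms $u_1+\sum_{i>1}c_iu_i$. Indeed, interpolation in the $c_i$ shows that the $k$-th powers of these forms span all homogeneous polynomials of degree $k$.

- For $p=\mathrm{ip}$, apply this with $u_1=\sum_jx_j$ and the selected coordinates.
- For $p=2$, use $u_1=\|x\|_2^2$, $u_2=\sum_jx_j$ and the selected coordinates. Each resulting form equals $\|x-z\|_2^2$ plus a constant.
- For $p=\infty$, we have $S_1=0$. Almost everywhere, each term is a combination of $O(1)$ indicators $\prod_{j\in J}\mathbf 1[x_j\le t_j]$ with $|t_j|\le1$. Such an indicator equals $\mathbf 1[\|x-z\|_\infty\le3]$, where $z_j=t_j-3$ on $J$ and $z_j=0$ elsewhere.

Thus width $O_\delta(d^{m-1})$ achieves limiting error at most $E_m+2\delta$.

**Part (c).** Given $w$, put $u_j=\operatorname{sgn}(w_j)|w_j|^{1/(p-1)}$. As $R\to\infty$,

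$$\frac{\|x+Ru\|_p^p-\|Ru\|_p^p}{pR^{p-1}}\to\langle w,x\rangle$$

uniformly on the cube. Every inner product neuron with a continuous activation is therefore a limit of ℓ_p neurons. General activations follow by approximation in $L^2$. ∎

**Proof of Corollary 5.** Take $\psi(t)=\sqrt{12}\,(|t|-\frac12)$ and $\sigma=\mathrm{ReLU}/\sqrt{12}$, so that $F_d=H_d$. Since $\psi$ is not a polynomial, $\alpha>0$ for every exceptional $p$. For the values in Table 1, note that $\psi$ is even and that the squared correlation of $|t|$ and $t^2$ is $15/16$.

Gaussian integration by parts gives $\hat\sigma_k=0$ for odd $k\ge3$, and

$$\hat\sigma_k^2=\frac{((k-3)!!)^2}{24\pi\,k!}\asymp k^{-5/2}\qquad\text{for even }k\ge2.$$

The probability $\Pr[\mathrm{Bin}(k,\alpha^2)\ge m]$ is zero for $k<m$. By Chebyshev's inequality, it is at least $1/2$ for $k\ge8m/\alpha^2$. Hence $E_m\asymp m^{-3/4}$, with constants depending only on $p$.

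Choose $m\asymp\varepsilon^{-4/3}$ with $E_m>\varepsilon$. By (a), $N_p(H_d,\varepsilon)/d^m$ is bounded away from zero for large $d$. Next choose $m'\asymp\varepsilon^{-4/3}$ with $\sum_{k\ge m'}\hat\sigma_k^2<\varepsilon^2$. By (b) and (c), $N_p(H_d,\varepsilon)\le d^{m'}$ for large $d$.

This proves the corollary, and with it the necessity in Theorem 1. ∎
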